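# The Complexity of Policy Iteration for Zero-Sum Markov Games Is a Shannon Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many iterations policy iteration needs in a zero-sum Markov game when each policy evaluation is an approximately solved linear system. The governing quantity is not the horizon $H=1/(1-\alpha)$. It is the *capacity* $C$ of the game, the largest expected amount of information that one player's actions can put into the sequence of states. We give an algorithm that computes the value within $\epsilon$ in $O\big((C+\log H)\log(H/\epsilon)\big)$ iterations, for every game and any number of states. Conversely, for every given set of transition probabilities, every method in a broad class needs $C$ iterations, up to a logarithmic factor, for some history-dependent costs. The capacity never exceeds $H$ times the logarithm of the number of actions, and it is $O(\log H)$ for discretized games of drift control and stopping. The algorithm pays each player for the information carried by its action. After this modification the minimax Bellman operator is concave in exponential coordinates, and Newton's method converges globally, at a rate that does not involve the horizon.

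## 1. Introduction

This paper asks how much is gained by policy evaluation in a two-player game. The policy iteration (PI) method of Pollatschek and Avi-Itzhak [PoA69] evaluates a pair of policies by solving one linear system. It is often very fast, but it may cycle. Bertsekas [Ber21] traced this failure to the lack of convexity or concavity of the Bellman operator, and obtained a convergent method by adding a stopping safeguard. That analysis leaves open how fast a convergent method with linear evaluations can be. We answer this question with an algorithm (Sections 3 and 4) and a lower bound (Section 5).

We consider a finite or countable state space $X$ and a cost-free termination state $\partial$. At $x\in X$, the minimizer and the maximizer simultaneously choose actions $i$ and $j$, each from at most $m$ alternatives, where $m\ge2$. The minimizer pays $a_{ij}(x)$, and the next state is drawn from a finitely supported distribution $q_{ij}(\cdot\mid x)$ on $X\cup\{\partial\}$.

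> **Assumption 1.1:** For some $H\ge2$, we have $|a_{ij}(x)|\le1$ and $q_{ij}(\partial\mid x)\ge1/H$ for all $x,i,j$.

This is assumed throughout. It covers games with discount factor $\alpha=1-1/H$.

For mixed actions $u,v$, we write $q_{uv}=\sum_{i,j}u_iv_jq_{ij}$, and similarly $q_{uj}$ and $q_{iv}$. We often omit $x$. The expectation of $f$ under a distribution $p$ is denoted by $p\cdot f$. Cost functions belong to the space $B(X)$ of bounded functions with the sup-norm, and are extended by $0$ at $\partial$. Thus $e^{J}$ equals $1$ at $\partial$. Logarithms are natural unless indicated otherwise.

The value $J^*$ is the unique fixed point of the Bellman operator [Sha53]

$$(TJ)(x)=\min_u\max_v\big[u'A(x)v+q_{uv}\cdot J\big],$$

where $A(x)$ has entries $a_{ij}(x)$. We have $\|J^*\|\le H$.

We call an operator $F$ on $B(X)$ a *monotone contraction* if, for all scalars $c\ge0$,

$$J\le J'+c\quad\Longrightarrow\quad FJ\le FJ'+\alpha c .$$

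Such an operator has a unique fixed point $J_F$. We call $J$ a *supersolution* if $FJ\le J$, and in this case $J_F\le J$. Moreover, for $c\geq 0$,

$$FJ\le J+c\quad\Longrightarrow\quad J+Hc\ \text{ is a supersolution}.\tag{1.1}$$

The corresponding statements with reversed inequalities also hold.

### *The Capacity of a Game*

Let $\mathrm{Ent}$ denote entropy and $\mathrm{KL}$ relative entropy. Define

$$I_1(x,u,j)=\mathrm{Ent}(q_{uj})-\sum_iu_i\,\mathrm{Ent}(q_{ij}),\qquad I_2(x,i,v)=\mathrm{Ent}(q_{iv})-\sum_jv_j\,\mathrm{Ent}(q_{ij}).$$

Thus $I_1$ is the mutual information between the minimizer's action and the next state when the maximizer plays $j$. Let $K_1,K_2\in B(X)$ be the unique solutions of

$$K_1(x)=\max_{u,j}\big[I_1(x,u,j)+q_{uj}\cdot K_1\big],\qquad K_2(x)=\max_{i,v}\big[I_2(x,i,v)+q_{iv}\cdot K_2\big].\tag{1.2}$$

The *capacity* of the game is

$$C=\max\big\{\|K_1\|,\|K_2\|\big\}.$$

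It depends on the transition probabilities but not on the costs, and it satisfies $0\le C\le H\log m$. It can be estimated with the identity

$$\sum_iu_i\,\mathrm{KL}(q_{ij}\|p)=I_1(x,u,j)+\mathrm{KL}(q_{uj}\|p),\tag{1.3}$$

which holds for every distribution $p$, and with its counterpart for $I_2$.

**Example 1.1 (Stopping and Weak Steering).** Let $q_{ij}=c_{ij}r_{ij}+(1-c_{ij})\delta_\partial$, where $c_{ij}\in[0,\alpha]$ and $r_{ij}$ is a distribution on $X$. Suppose that at each state there is a distribution $r$ with $\mathrm{KL}(r_{ij}\|r)\le\chi$ for all $i,j$. For $p=\alpha r+(1-\alpha)\delta_\partial$ we have

$$\mathrm{KL}(q_{ij}\|p)\le\chi+(1-c_{ij})\log H.$$

By Eq. (1.3), the constant $\log H+H\chi$ is a supersolution of both equations (1.2). Hence $C\le\log H+H\chi$.

For instance, discretize a discounted diffusion game on a periodic $d$-dimensional grid of mesh $h$, so that $H=\Theta(h^{-2})$. Let the players control stopping and a bounded drift $b(x,i,j)$, with $r_{ij}(x\pm he_l)=(1\pm hb_l)/(2d)$. Taking $r$ to be the simple random walk gives $\chi=O(h^2)$. Thus $C=O(\log(1/h))$, although the horizon is of order $h^{-2}$.

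**Example 1.2 (Occasional Decisions).** Suppose that the actions affect the transition probabilities only on a set of states that is visited at most $N$ times in expectation, under any policies and from any initial state. Then $C\le N\log m$.

### *Summary of the Results*

Our main result is that the number of iterations is $C$, up to logarithmic terms.

- **Upper bound (Prop. 4.1).** Every game is solved within $\epsilon$ in $O\big((C+\log H)\log(H/\epsilon)\big)$ iterations. An iteration consists of one local saddle point problem per state and one linear policy evaluation, which needs accuracy only $1/(30H)$.
- **Lower bound (Prop. 5.1).** Fix any transition probabilities, and allow history-dependent costs. Every method built from local computations and linear evaluations of that accuracy needs $\Omega\big(C/\log(\Delta H)\big)$ iterations, once $C\ge5\log(mH)$. Here $\Delta$ bounds the number of successors of a state.

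We also show that the capacity can be replaced by the number of mistakes in an initial guess of the policies (Prop. 4.3). For sparse games an iteration takes nearly linear time (Prop. 4.4). In sequential games, if one-player problems may be solved in the evaluation step, only the capacity of the second mover matters (Prop. 4.5).

## 2. Relations to Earlier Methods

### *Algorithms for Markov Games*

Value iteration needs $O(H\log(H/\epsilon))$ iterations. The same bound holds for the Hoffman–Karp algorithm [HoK66], which solves a one-player problem in each iteration. For turn-based games, Hansen, Miltersen, and Zwick [HMZ13] bound the number of iterations to exact termination, again with a factor $H$.

Among methods with linear evaluations, the algorithm of [PoA69] can cycle [Van78]. Badger, Huang, and Petrik [BHP25] showed that the line search of Filar and Tolwinski [FiT91] does not repair it. They gave a safeguarded method whose guarantee matches that of value iteration. Winnicki and Srikant [WiS23] obtain convergence through multistep lookahead. The algorithm of [Ber21], which builds on Bertsekas and Yu [BeY12], converges under total asynchrony, but no iteration bound is given there.

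Fixed points of sup-norm contractions can now be approximated in quasi-polynomial time [SoF26], and in polynomial time by an algorithm of OpenAI (see Fearnley [Fea26]). The dependence on $H$ is then polylogarithmic, but the running time is a polynomial of high degree in the number of states. Our iteration bound does not involve the number of states. For the special case of optimal stopping of a reversible chain, nearly linear time is available through the obstacle problem solver of Chen, Peng, and Wang [CPW21].

### *Ideas That We Use*

The exponential change of variables goes back to Fleming [Fle78], and underlies linearly solvable control problems and games [Tod06], [DvT12]. Grand-Clément and Petrik [GrP22] used it to obtain convex formulations of regularized robust problems. Entropy regularization of PI is standard [GSP19], and its local Newton behavior is studied in [LGY23]. For monotone polynomial systems, Esparza, Kiefer, and Luttenberger [EKL10] showed that Newton's method eventually gains one bit per iteration. Our Prop. 4.2 is in a similar spirit.

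For one player, the capacity from actions to states is known as empowerment [KPN05]. Leibfried, Pascual-Díaz, and Grau-Moya [LPG19] added it to the reward in Bellman's equation. Our stopping safeguard is a smoothed form of the one in [BeY12] and [Ber21]. The lower bound combines Shannon's threshold on the information density [Sha57] with the hidden-reward construction used in planning lower bounds [KMN02].

To our knowledge, the two-player information payment of Section 3, the rate of Prop. 4.2, and the characterization of the iteration complexity by $C$ are new.

## 3. A PI Algorithm with an Information Payment

### *The Regularized Game*

We pay each player for the information in its own action. Define

$$R(x,u,v)=\sum_iu_iI_2(x,i,v)-\sum_jv_jI_1(x,u,j)+u'G(x)v .$$

Here the matrices $G(x)$ are uniformly bounded. They are zero except in Prop. 4.3. The terms involving $\mathrm{Ent}(q_{ij})$ cancel, so that

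$$R(x,u,v)=\sum_iu_i\,\mathrm{Ent}(q_{iv})-\sum_jv_j\,\mathrm{Ent}(q_{uj})+u'G(x)v.\tag{3.1}$$

Hence $R$ is continuous, convex in $u$, and concave in $v$. For a *temperature* $\eta>0$, let

$$L(x,u,v,J)=u'A(x)v+q_{uv}\cdot J+\eta R(x,u,v),\qquad (T_\eta J)(x)=\min_u\max_vL(x,u,v,J).$$

Saddle points exist by the minimax theorem, and $T_\eta$ is a monotone contraction. Denote its fixed point by $J_\eta$. We call $\kappa\ge0$ *admissible* if

$$\|J_\eta-J^*\|\le\kappa\eta\qquad\text{for all }\eta>0 .$$

### *The Safeguard*

Given $V\in B(X)$, we allow the minimizer to stop, in a randomized way, at cost $V$. The resulting operator is

$$FJ=-\eta\log\Big(e^{-T_\eta J/\eta}+\frac1H\,e^{-V/\eta}\Big).\tag{3.2}$$

The right side is nondecreasing and 1-Lipschitz in $T_\eta J$, so $F$ is a monotone contraction.

### *The Algorithm*

The algorithm has a parameter $\kappa$ and runs in phases. A phase starts with an estimate $\hat J$ and an error bound $E$. Initially $\hat J=0$ and $E=H$. The phase sets

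$$\eta=\frac{E}{2(\kappa+2)},\qquad V=\hat J+2E,\qquad J^0=V+\eta\log H,$$

and performs $N=\lceil56(\kappa+2)+8\log H\rceil$ iterations. It then replaces $(\hat J,E)$ by $(J^N,E/2)$.

> **Iteration $(t+1)$ of a Phase**
>
> (a) **Policy improvement:** At each $x$, find a saddle point $\big(\mu(x),\nu(x)\big)$ of $L(x,\cdot,\cdot,J^t)$. Compute $(FJ^t)(x)$ from Eq. (3.2), and set
> $$s(x)=\frac1He^{(FJ^t-V)(x)/\eta},\qquad p(\cdot\mid x)=\big(1-s(x)\big)q_{\mu(x)\nu(x)}+s(x)\delta_\partial,\qquad k(x)=e^{(FJ^t-J^t)(x)/\eta}.$$
>
> (b) **Policy evaluation:** Find $\tilde Z:X\to[0,1]$ within $1/(30H)$ of the bounded solution of the linear system
> $$Z(x)=k(x)\;p(\cdot\mid x)\cdot Z,\quad x\in X,\qquad Z(\partial)=1.\tag{3.3}$$
> Set
> $$J^{t+1}=J^t+\eta\log\frac{1+\tilde Z}{2}+\frac{\eta}{15}.\tag{3.4}$$

We will show that $0<k\le1$. Thus Eq. (3.3) is an ordinary evaluation of the pair $(\mu,\nu)$, with stopping probability $s$, an additional discount $k$, and terminal payoff $1$. The damping and the constant in Eq. (3.4) serve only to absorb evaluation errors.

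## 4. Convergence Analysis

> **Proposition 4.1: (Upper Bound)** Let $\kappa$ be admissible and let $0<\epsilon<H$. After
> $$\big\lceil56(\kappa+2)+8\log H\big\rceil\,\big\lceil\log_2(H/\epsilon)\big\rceil$$
> iterations, the algorithm has $\|\hat J-J^*\|\le\epsilon$. When $G=0$, every $\kappa\ge C$ is admissible.

The proof rests on the following property. We call a monotone contraction $F$ *$\eta$-regular* if for every $J$ and $x$ there is a distribution $p$ with $p(\partial)\ge1/H$ such that

$$-\eta\log\big(p\cdot e^{-d/\eta}\big)\ \le\ \big(F(J+d)\big)(x)-(FJ)(x)\ \le\ \eta\log\big(p\cdot e^{d/\eta}\big)\qquad\text{for all }d\in B(X).\tag{4.1}$$

The right inequality says that $e^{FJ/\eta}$ is a concave function of $e^{J/\eta}$. This will make Newton's method monotone. The left inequality will make it fast.

### *Regularity of the Operators*

> **Lemma 4.1:** The operator $T_\eta$ is $\eta$-regular, with $p=q_{uv}$ for any saddle point $(u,v)$ of $L(x,\cdot,\cdot,J)$.

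**Proof:** Abbreviate $L(x,u,v,J)$ by $L(u,v)$. Fix a mixed action $w$ of the maximizer, and let $v_\lambda=(1-\lambda)v+\lambda w$ for $\lambda\in(0,1)$. For distributions $r,r'$ and $r_\lambda=(1-\lambda)r+\lambda r'$, we have

$$\mathrm{Ent}(r_\lambda)=(1-\lambda)\mathrm{Ent}(r)+\lambda\,\mathrm{Ent}(r')+(1-\lambda)\mathrm{KL}(r\|r_\lambda)+\lambda\,\mathrm{KL}(r'\|r_\lambda).$$

By Eq. (3.1), $L(u,\cdot)$ is the sum of a linear function and $\eta\sum_iu_i\mathrm{Ent}(q_{i\,\cdot})$. It is maximized at $v$, so

$$L(u,v)\ge L(u,v_\lambda)\ge(1-\lambda)L(u,v)+\lambda L(u,w)+\lambda\eta\sum_iu_i\,\mathrm{KL}(q_{iw}\|q_{iv_\lambda}).$$

Rearranging and using the joint convexity of $\mathrm{KL}$, we obtain

$$L(u,w)\le L(u,v)-\eta\,\mathrm{KL}(q_{uw}\|q_{uv_\lambda}).$$

The Gibbs inequality $r'\cdot d-\eta\,\mathrm{KL}(r'\|r)\le\eta\log(r\cdot e^{d/\eta})$ now gives

$$L(u,w)+q_{uw}\cdot d\le L(u,v)+\eta\log\big(q_{uv_\lambda}\cdot e^{d/\eta}\big).$$

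Let $\lambda\to0$ and maximize over $w$. The left side is then at least $\big(T_\eta(J+d)\big)(x)$, which proves the right inequality in Eq. (4.1). The left inequality follows by exchanging the players. **Q.E.D.**

> **Lemma 4.2:** The operator $F$ of Eq. (3.2) has the following properties.
>
> (a) It is $\eta$-regular, with the distribution $p$ of the policy improvement step.
>
> (b) The function $V+\eta\log H$ is a supersolution.
>
> (c) If $V\ge J_\eta$, then $J_\eta-\eta\le J_F\le J_\eta$.

**Proof:** (a) Fix $x,J,d$. Let $\rho=\big(T_\eta(J+d)-T_\eta J\big)(x)/\eta$, and let $s=e^{(FJ-V)(x)/\eta}/H$. By Eq. (3.2), we have $s\in(0,1)$ and

$$\exp\Big(-\big(F(J+d)-FJ\big)(x)/\eta\Big)=(1-s)e^{-\rho}+s .$$

By Lemma 4.1, the right side is at most $p\cdot e^{-d/\eta}$. Its reciprocal is at most $(1-s)e^{\rho}+s$, by convexity of the reciprocal. By Lemma 4.1 again, this is at most $p\cdot e^{d/\eta}$.

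(b) We have $FJ\le V+\eta\log H$ for every $J$.

(c) Since $V\ge J_\eta=T_\eta J_\eta$, we have

$$J_\eta\ge FJ_\eta\ge J_\eta-\eta\log(1+1/H)\ge J_\eta-\eta/H.$$

The result follows from Eq. (1.1) and its reversed form. **Q.E.D.**

### *Global Convergence of Newton's Method*

> **Lemma 4.3:** Let $k:X\to(0,1]$, let $p(\partial\mid x)\ge1/H$ for all $x$, and let $Z$ solve Eq. (3.3). Let $Y:X\cup\{\partial\}\to(0,1]$ satisfy $kY\le p\cdot Y$ on $X$, and put $y=Y(\partial)$. Then
> $$YZ\le\frac1{2-y}.$$

**Proof:** Let $W=(2-Y)/(2-y)$, so that $W(\partial)=1$. On $X$ we have

$$k\,(p\cdot W)\le\frac{k(2-kY)}{2-y}\le W,$$

because

$$(2-Y)-k(2-kY)=(1-k)\big(2-(1+k)Y\big)\ge0 .$$

Thus $W$ is a supersolution of Eq. (3.3), and $Z\le W$. Finally, $YZ\le Y(2-Y)/(2-y)\le1/(2-y)$. **Q.E.D.**

The step in the next proposition is Newton's method for the equation $J=FJ$, written in the variable $e^{J/\eta}$.

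> **Proposition 4.2: (Global Quadratic Convergence)** Let $F$ be $\eta$-regular and let $J$ be a supersolution. Let $p$ be as in Eq. (4.1), let $k=e^{(FJ-J)/\eta}$, and let $Z$ solve Eq. (3.3). Then $J^+=J+\eta\log Z$ is a supersolution. The errors $D=\|J-J_F\|$ and $D^+=\|J^+-J_F\|$ satisfy
> $$1-e^{-D^+/\eta}\le\big(1-e^{-D/\eta}\big)^2 .$$

**Proof:** We have $k\le1$ and $k/H\le Z\le1$, so $\log Z$ is bounded. The right inequality in Eq. (4.1), with $d=\eta\log Z$, gives

$$FJ^+\le FJ+\eta\log(p\cdot Z)=J+\eta\log\big(k\,(p\cdot Z)\big)=J^+ .$$

Next define $Y=\exp\big((J-J_F-D)/\eta\big)$, so that $0<Y\le1$ and $y=Y(\partial)=e^{-D/\eta}$. The left inequality in Eq. (4.1), with $d=J_F-J$, gives

$$FJ-J_F\le\eta\log\big(p\cdot e^{(J-J_F)/\eta}\big).$$

After exponentiation, this reads $kY\le p\cdot Y$. By Lemma 4.3,

$$\exp\big((J^+-J_F-D)/\eta\big)=YZ\le\frac1{2-y}.\tag{4.2}$$

Since $J^+\ge J_F$, it follows that $e^{-D^+/\eta}\ge y(2-y)=1-(1-y)^2$. **Q.E.D.**

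Thus a large error decreases by nearly $\eta\log2$ in each step, and a small error is squared. Neither rate involves $H$. We now allow evaluation errors.

> **Lemma 4.4:** If $J^t$ is a supersolution of the operator (3.2), then so is $J^{t+1}$. The errors $D_t=\|J^t-J_F\|$ satisfy
> $$D_{t+1}\le\max\{D_t-\eta/8,\ 2\eta\}.\tag{4.3}$$

**Proof:** Let $Z'=(1+Z)/2$ and $J'=J^t+\eta\log Z'$. Since

$$k\,(p\cdot Z')=(k+Z)/2\le Z',$$

the first part of the preceding proof shows that $J'$ is a supersolution.

Let $\delta=1/(30H)$ and $\tilde J=J^t+\eta\log\big((1+\tilde Z)/2\big)$. Then $\|\tilde J-J'\|\le\eta\delta$, so $F\tilde J\le\tilde J+2\eta\delta$. By Eq. (1.1), the function $J^{t+1}=\tilde J+2H\eta\delta$ is a supersolution. Since $H\ge2$, we also have $J^{t+1}\le J'+\eta/12$.

Define $Y$ and $y=e^{-D_t/\eta}$ as in the preceding proof. By Eq. (4.2),

$$\exp\big((J'-J_F-D_t)/\eta\big)=\frac{Y+YZ}{2}\le\frac12\Big(1+\frac1{2-y}\Big).$$

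If $D_t\ge\eta$, then $y\le1/e$ and the right side is less than $e^{-0.21}$. In this case

$$D_{t+1}\le D_t-0.21\eta+\eta/12\le D_t-\eta/8.$$

If $D_t<\eta$, then $J'\le J^t$ gives $D_{t+1}\le D_t+\eta/12\le2\eta$. **Q.E.D.**

**Proof of Prop. 4.1:** Suppose that a phase starts with $\|\hat J-J^*\|\le E$. Then $V\ge J^*+E\ge J_\eta$, and Lemma 4.2(c) gives $J_F\ge J^*-(\kappa+1)\eta$. Also $V\le J^*+3E$, so

$$D_0\le3E+\eta\log H+(\kappa+1)\eta\le\big(7(\kappa+2)+\log H\big)\eta .$$

By Lemma 4.2(b) and Lemma 4.4, all iterates are supersolutions, and $D_N\le2\eta$. Hence

$$J_\eta-\eta\le J^N\le J_\eta+2\eta,$$

and $\|J^N-J^*\|\le(\kappa+2)\eta=E/2$. The iteration bound follows by induction on the phases.

Now let $G=0$. For all $u,v$, Eq. (1.2) gives

$$R(x,u,v)+q_{uv}\cdot K_2\le\sum_iu_i\big[I_2(x,i,v)+q_{iv}\cdot K_2\big]\le K_2(x).$$

Therefore $T_\eta(J^*+\eta K_2)\le J^*+\eta K_2$. Exchanging the players, we obtain

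$$J^*-\eta K_1\le J_\eta\le J^*+\eta K_2 ,$$

so every $\kappa\ge C$ is admissible. **Q.E.D.**

The capacity need not be known. We may run the algorithm with $\kappa=2^l(1+\log H)$ for $l=0,1,\ldots$, each time with target accuracy $\epsilon/(2H)$, and stop when $\|T\hat J-\hat J\|\le\epsilon/H$. Every run is well defined, since Lemma 4.4 holds for any $V$. The test is passed once $\kappa\ge C$, and by Eq. (1.1) it certifies accuracy $\epsilon$. For $\epsilon\le1$, the total number of iterations is still $O\big((C+\log H)\log(H/\epsilon)\big)$.

Policies are recovered in the usual way. If $\|\hat J-J^*\|\le\epsilon$, the saddle points of the matrix games that define $T\hat J$ form $2H\epsilon$-optimal policies.

### *Starting from a Guess of the Policies*

Let $\mu^*,\nu^*$ be saddle point policies for $TJ^*$, and let $\bar\mu,\bar\nu$ be any policies. Let $\tau(x)$ be the total variation distance between $\mu^*(x)$ and $\bar\mu(x)$, and let $M_1$ solve

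$$M_1(x)=\tau(x)+\max_j\,q_{\mu^*(x)j}\cdot M_1 .$$

This is the largest expected number of mistakes of $\bar\mu$ along a play in which the minimizer follows $\mu^*$. Define $M_2$ symmetrically, and let $M=\max\{\|M_1\|,\|M_2\|\}$.

> **Proposition 4.3: (Warm Start)** There are matrices $G(x)$, depending only on the transition probabilities and on $\bar\mu,\bar\nu$, for which $\kappa=2+M\log(mH)$ is admissible. For $\epsilon\le1$, the algorithm then needs $O\big((1+M)\log(mH)\log(H/\epsilon)\big)$ iterations.

**Proof:** Let $\mu^0$ mix $\bar\mu$ with the uniform policy, with weights $1-1/H$ and $1/H$. Define $\nu^0$ likewise, and set

$$G_{ij}=\mathrm{KL}(q_{ij}\|q_{\mu^0j})-\mathrm{KL}(q_{ij}\|q_{i\nu^0}).$$

These entries are bounded by $\log(mH)$ in absolute value. By Eq. (1.3) and the data processing inequality,

$$R(x,u,v)=\sum_jv_j\,\mathrm{KL}(q_{uj}\|q_{\mu^0j})-\sum_iu_i\,\mathrm{KL}(q_{iv}\|q_{i\nu^0})\le\mathrm{KL}\big(u\,\|\,\mu^0(x)\big).$$

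At each state we can write $\mu^*=(1-\tau)w+\tau w'$ and $\bar\mu=(1-\tau)w+\tau w''$ for some distributions $w,w',w''$. Joint convexity gives

$$\mathrm{KL}(\mu^*\|\mu^0)\le-\log(1-1/H)+\tau\log(mH)\le2/H+\tau\log(mH).$$

Let $K=2+M_1\log(mH)$ on $X$. It follows that $R(x,\mu^*(x),v)+q_{\mu^*(x)v}\cdot K\le K(x)$ for all $v$. Hence $J^*+\eta K$ is a supersolution of $T_\eta$, and $J_\eta\le J^*+\eta K$. The lower estimate is symmetric. **Q.E.D.**

For example, in a game of impulse control we may guess that the players never intervene. Then $M$ is the largest expected number of interventions by an optimal policy, however large the capacity may be.

### *Running Time*

We count real arithmetic operations, including exponentials and logarithms, and use two known results.

1. A bounded continuous convex function on a simplex of dimension at most $m$, given by an approximate evaluation oracle, can be minimized within $\gamma$ in time polynomial in $m$ and $\log(\text{range}/\gamma)$ [GLS88].
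2. A row diagonally dominant $n\times n$ linear system can be solved to relative accuracy $\gamma$, with high probability, in time equal to its number of nonzero entries times a polynomial in the logarithms of $n$, $1/\gamma$, and its condition number ([CKK18], with the reductions of [CKP16]).

> **Proposition 4.4: (Running Time)** Let the game have $n$ states, each with at most $\Delta$ successors. Let $G$ be zero or as in Prop. 4.3, let $\epsilon\le1$, and let an admissible $\kappa$ be given. Then $J^*$ can be computed within $\epsilon$, with high probability, in
> $$(1+\kappa)\,n\cdot\mathrm{poly}\big(m,\Delta,\log(nH/\epsilon)\big)$$
> operations.

**Proof:** Since $H\log(mH)$ is always admissible, we may assume that $\kappa$ is at most this number. The iterates and $1/\eta$ are then bounded by a polynomial in $m,H,1/\epsilon$.

By applying the first result twice, we can compute $(FJ)(x)$ to any inverse polynomial accuracy in time $\mathrm{poly}(m,\Delta,\log(H/\epsilon))$. This gives $k(x)$. Let $d$ be $\eta\lambda$ times the indicator of a successor $z$. Equation (4.1) and Hoeffding's lemma give

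$$\big|\big(F(J+d)-FJ\big)(x)-\eta\lambda\,p(z\mid x)\big|\le\eta\lambda^2/8 .$$

So $p(\cdot\mid x)$ is obtained from $\Delta$ further values of $F$, with $\lambda$ inverse polynomial.

We can therefore compute each row of Eq. (3.3), including its constant term, with $\ell_1$ error at most $\gamma=1/(240H^2)$. The perturbed system is row diagonally dominant, and its inverse has sup-norm at most $2H$. Its solution is within $2H\gamma=1/(120H)$ of $Z$. The second result solves it within $1/(120H)$ in nearly linear time. Truncation to $[0,1]$ gives an acceptable $\tilde Z$, and Prop. 4.1 completes the proof. **Q.E.D.**

### *Sequential Games and One-Player Evaluations*

Suppose now that the minimizer sees the maximizer's action before choosing its own, so that

$$(TJ)(x)=\max_j\min_i\big[a_{ij}(x)+q_{ij}\cdot J\big].$$

> **Proposition 4.5: (Only the Second Mover's Capacity Matters)** Given $\kappa\ge\|K_1\|$ and $\epsilon\le1$, the fixed point of this operator can be computed within $\epsilon$ by solving $O\big((\kappa+\log H)\log(H/\epsilon)\big)$ Markov decision problems of the maximizer.

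**Proof:** Define

$$(T^j_\eta J)(x)=\min_u\Big[\sum_iu_ia_{ij}(x)+q_{uj}\cdot J-\eta I_1(x,u,j)\Big],\qquad T_\eta=\max_jT^j_\eta .$$

As in the proof of Prop. 4.1, we have $J^*-\eta K_1\le J_\eta\le J^*$. Define $F^j$ and $F$ by applying Eq. (3.2) to $T^j_\eta$ and $T_\eta$, so that $F=\max_jF^j$. Parts (b) and (c) of Lemma 4.2 hold for $F$, with the same proof.

Each $F^j$ is concave. It also satisfies Eq. (4.1), with some distribution $p^j$, by Lemmas 4.1 and 4.2(a) for a game in which the maximizer has one action. Equation (4.1) shows that $p^j$ is its gradient.

We use the same phases as before. From a supersolution $J$, the next iterate is $J+d$, where $d$ solves the maximizer's problem

$$d=\max_j\big[F^jJ-J+p^j\cdot d\big].$$

Then $d\le0$, and concavity gives $F(J+d)\le J+d$.

Let the policy $\nu$ attain the maximum. Put $p=p^\nu$ and $k=e^{(F^\nu J-J)/\eta}\le1$, and let $Z$ solve Eq. (3.3). Jensen's inequality gives $e^{d/\eta}\le k\,(p\cdot e^{d/\eta})$, so $e^{d/\eta}\le Z$.

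Define $D$ and $Y$ as in Prop. 4.2. Since $F^\nu J_F\le J_F$, the left inequality in Eq. (4.1) for $F^\nu$ again gives $kY\le p\cdot Y$. By Lemma 4.3, the new error is at most $D-\eta\log(2-e^{-D/\eta})$. This implies Eq. (4.3), and the proof of Prop. 4.1 applies. **Q.E.D.**

As an example, consider a robust control problem in which nature chooses among finitely many transition laws, each within relative entropy $\chi$ of a nominal law for the current state and control. By Eq. (1.3), $\|K_1\|\le H\chi$. If $\chi=O(1/H)$, the robust problem costs only $O(\log H\log(H/\epsilon))$ ordinary ones, however strong the controller is.

## 5. A Matching Lower Bound

We now show that the capacity is the right parameter for each individual set of transition probabilities.

### *The Class of Methods*

Fix transition probabilities on a finite set $X$, with at most $\Delta\ge1$ successors per state. Their *unfolding* has as states the histories $\omega=(x_0,\ldots,x_l)$ in which each state is a successor of the preceding one. From $\omega$, the actions $(i,j)$ lead to $(\omega,z)$ with probability $q_{ij}(z\mid x_l)$, and otherwise to $\partial$. The unfolding has the same $H$, $m$, $\Delta$, and $C$, but its costs may depend on the history.

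A *local PI method with tolerance* $\delta\in(0,1]$ may depend in any way on the transition probabilities. Each state has an unlimited memory, which initially holds the costs at that state. An iteration has three steps.

1. Each state copies the memories of its successors.
2. As an arbitrary function of its memory, each state $\omega$ chooses a number $g(\omega)\in[-1,1]$ and weights $P(\omega,\omega')\ge0$ on its successors, with sum at most $\alpha$.
3. Each state receives a number within $\delta$ of its component of the bounded solution of $Z=g+PZ$.

At the end, each state outputs a function of its memory. The method is *$\epsilon$-accurate* if all outputs are within $\epsilon$ of $J^*$, for all costs satisfying Assumption 1.1 and all evaluation errors allowed in step 3.

The class contains value iteration and the Pollatschek and Avi-Itzhak iteration, and it allows regularization, momentum, and safeguards such as that of [Ber21]. It also contains the algorithm of Section 3, with $\kappa=C$ and $\delta=1/(30H)$.

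> **Proposition 5.1: (Lower Bound)** Suppose that $C\ge5\log(mH)$. Every local PI method with tolerance $\delta$ that is $(1/10)$-accurate on the unfolding uses at least
> $$\frac{C}{12\log(6\Delta H^2/\delta)}$$
> iterations.

**Proof:** By exchanging the players if necessary, we may assume that $C=K_1(x_0)$ for some state $x_0$. Let $\big(u(x),j(x)\big)$ attain the maximum in Eq. (1.2), and put $\bar p(\cdot\mid x)=q_{u(x)j(x)}$.

*Step 1: A random set of marked histories.* Independently for each history $\omega$ with last state $x$, draw an action $\sigma(\omega)$ from $u(x)$. Consider a history $\omega=(x_0,\ldots,x_l)$ of positive probability under $\bar p$, with prefixes $\omega_t=(x_0,\ldots,x_t)$. Define

$$\iota(\omega)=\sum_{t<l}\xi_t,\qquad \xi_t=\log\frac{q_{\sigma(\omega_t)j(x_t)}(x_{t+1}\mid x_t)}{\bar p(x_{t+1}\mid x_t)} .$$

We *mark* $\omega$ if $\iota(\omega)\ge C/4$ and $l\le\ell$, where $\ell$ is chosen below. No other histories are marked. By independence, $\mathbf E\,e^{\iota(\omega)}=1$. Hence, for every fixed $\omega$,

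$$\Pr(\omega\text{ is marked})\le e^{-C/4}.\tag{5.1}$$

*Step 2: The policy $\sigma$ reaches a mark.* Draw $\sigma$, and play from $x_0$ with $\sigma$ against $j(\cdot)$. Define $\xi_t$ by the same formula for every transition, including the last one into $\partial$.

No history is visited twice. So, given the past, the action $i_t$ has distribution $u(x_t)$, and $\xi_t$ has mean $I_1\big(x_t,u(x_t),j(x_t)\big)$. Let $\theta$ be the first time at which the play has terminated or $\sum_{t<\theta}\xi_t\ge C/4$. The increments along the play take finitely many values, and $\mathbf E\,\theta\le H$. Equation (1.2) and optional stopping give

$$C=\mathbf E\Big[\sum_{t<\theta}\xi_t+K_1(x_\theta)\Big]\le\frac C4+\mathbf E\,\xi_{\theta-1}+C\Pr(x_\theta\ne\partial).$$

Since $e^{\xi_t}\le1/u_{i_t}(x_t)$, Jensen's inequality gives

$$\mathbf E\,\xi_{\theta-1}\le\log\mathbf E\sum_{t<\theta}\frac1{u_{i_t}(x_t)}\le\log(mH)\le\frac C5 .$$

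Thus $\Pr(x_\theta\ne\partial)\ge11/20$. We fix $\ell$ so large that the play visits a marked history with probability at least $1/2$. The marks then depend on only finitely many values of $\sigma$.

For given $\sigma$, let $\pi_\sigma(\omega)$ be the probability that the play from $\omega$ visits a marked history, counting $\omega$ itself. Since $\mathbf E\,\pi_\sigma(x_0)\ge1/2$ and $\pi_\sigma\le1$, we have

$$\Pr\big(\pi_\sigma(x_0)\ge1/4\big)\ge1/3.\tag{5.2}$$

*Step 3: Two games.* In the *baseline game*, the cost at a history ending in $x$ is $0$ if the maximizer plays $j(x)$, and $-1$ otherwise. Its value is $0$ at every history.

The *marked game* is the same, except that all costs at marked histories are $-1$. In this game $T(-\pi_\sigma)\le-\pi_\sigma$. Indeed, let the minimizer play $\sigma(\omega)$. If $\omega$ is marked or $j\ne j(x)$, the cost plus continuation is at most $-1$. Otherwise it equals $-\pi_\sigma(\omega)$.

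Hence the value of the marked game is at most $-\pi_\sigma$. By Eq. (5.2), the outputs of an accurate method at $x_0$ must differ in the two games with probability at least $1/3$.

*Step 4: Differences spread slowly.* Run the method on the baseline game with exact evaluations. In a given iteration, let $g^0,P^0,Z^0$ be the resulting data. They do not depend on $\sigma$. On the marked game, let the evaluation return $Z^0(\omega)$ if this is within $\delta$ of $Z(\omega)$, and return $Z(\omega)$ otherwise.

Let $\beta_t$ be the supremum over $\omega$ of the probability that the two memories of $\omega$ differ after $t$ iterations. By Eq. (5.1), $\beta_0\le e^{-C/4}$.

Let $S$ be the set of histories whose memories differ after step 1 of iteration $t+1$. Each history belongs to $S$ with probability at most $(\Delta+1)\beta_t$. We have

$$Z-Z^0=(I-P^0)^{-1}\big(Z-g^0-P^0Z\big).$$

The last factor vanishes outside $S$. It is bounded by $2H$ in absolute value, since $\|Z\|\le H$. The matrix $(I-P^0)^{-1}$ is nonrandom and nonnegative, with row sums at most $H$. Therefore

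$$\mathbf E\,\big|Z(\omega)-Z^0(\omega)\big|\le2H^2(\Delta+1)\beta_t .$$

By Markov's inequality,

$$\beta_{t+1}\le(\Delta+1)\Big(1+\frac{2H^2}{\delta}\Big)\beta_t\le\frac{6\Delta H^2}{\delta}\,\beta_t .$$

If the method uses $t$ iterations, Step 3 requires $\beta_t\ge1/3$. Thus

$$t\log(6\Delta H^2/\delta)\ge C/4-\log3\ge C/12,$$

where the last inequality uses $C\ge5\log4$. **Q.E.D.**

Together, Props. 4.1 and 5.1 give the characterization. For any transition probabilities with $C\ge5\log(mH)$, the least number of iterations of a $(1/10)$-accurate local PI method with tolerance $1/(30H)$ on the unfolding lies between

$$\Omega\Big(\frac{C}{\log(\Delta H)}\Big)\qquad\text{and}\qquad O(C\log H).$$

For smaller $C$, it is $O\big(\log(mH)\log H\big)$.

## 6. Conclusions and Extensions

Linear policy evaluation removes the part of the horizon during which the players merely watch the state evolve. It cannot remove the information that they put into that evolution. The obstacle to Newton's method identified in [Ber21] is overcome by an information payment and an exponential change of variables. The bias caused by the payment is at most the temperature times the capacity, and this accounts for the iteration bound.

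We note three limits of these results.

- When $C$ is of order $H$, our bound is no better than that of value iteration. Proposition 5.1 shows that this is unavoidable for local PI methods, up to logarithmic factors.
- The lower bound uses history-dependent costs and inexact evaluations. It does not exclude gains from a small number of states, from global operations other than linear evaluation, or from special costs, as in Prop. 4.3.
- The system (3.3) is a sup-norm contraction and can be solved asynchronously, but our analysis synchronizes the states between iterations. We have not proved a corresponding rate for the totally asynchronous model of [Ber21].

It would also be useful to have a version for undiscounted games with improper policies. The capacity may remain finite there, although the horizon does not.
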